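# A Short Convergence Proof for Constraint Decomposition Methods and Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tai's theorem that the parallel constraint decomposition method converges linearly for a strongly convex functional with Lipschitz derivative. Of his two conditions on the decomposition, only the stability condition is used, and the rate is at least as good as his, once a misprint in it is corrected. The proof evaluates the functional at one point beyond the new iterate. The same argument treats the unrelaxed successive method, with a rate that depends on the number of subsets.

## 1 Introduction

We consider the problem

$$\min_{v\in K}F(v), \tag{1}$$

where $K$ is a nonempty closed convex subset of a real reflexive Banach space $V$. The functional $F:V\to\mathbb R$ is Gâteaux differentiable, and there are $\kappa,\ell>0$ such that for all $v,y\in V$

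$$\langle F'(v)-F'(y),v-y\rangle\ge\kappa\|v-y\|^2,\qquad \|F'(v)-F'(y)\|_{V'}\le\ell\|v-y\|. \tag{2}$$

We write $u$ for the unique solution. The model case is the obstacle problem on a bounded open set $\Omega\subset\mathbb R^d$:

$$F(v)=\tfrac12\int_\Omega|\nabla v|^2\,dx-l(v),\qquad K=\{v\in H_0^1(\Omega):v\ge\psi\ \text{a.e.}\},\qquad l\in H^{-1}(\Omega). \tag{3}$$

Tai [9] splits $K$ into a sum of $m$ convex sets and minimizes over them in parallel or in succession. His main theorem states that the parallel method reduces the energy error by a fixed factor at each step. A companion theorem does the same for the successive method. The hypotheses are a stability condition with constant $C_1$ and a strengthened Cauchy–Schwarz inequality with constant $C_2$. His proof bounds the energy decrease from below by the squared corrections, bounds the error by these corrections through a telescoped double sum, and converts the error back into energy. This scheme is developed further in [2, 10, 11].

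A second approach to the parallel method is due to Park [7], and is refined by Jiang, Park and Xu [4]. They identify the iteration with a gradient method for an infimal convolution of the local problems. Following Nesterov [5], they then compare the new iterate with points on the segment from the old iterate to $u$, and optimize over that segment. This already gives rates free of $C_2$, of the same order as ours. It requires feasible comparison points and a stable decomposition at the old iterate, whereas Tai's condition concerns the new one. For the successive method with quadratic $F$, sharp identities were found by Xu and Zikatanov [12] without constraints, and recently by Park [8] with constraints.

Our proof moves in the opposite direction. We go past the new iterate $u^{n+1}$, away from $u$, to the point

$$u^{n+1}+s(u^{n+1}-u),\qquad s>0.$$

This point need not lie in $K$. Convexity bounds its energy from below, local optimality bounds it from above, and for one explicit $s$ the quadratic terms in the two bounds cancel. What remains is the theorem. There is no estimate of the corrections, no double sum, no auxiliary functional and no case distinction. We have not found this test point in the earlier work. The other ingredient, a three-point inequality, is standard; compare [1, Lemma 2.3].

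Under (2) and the stability condition, the reduction factor is $1/(1+s)$. Here $s=\gamma\kappa/(\ell C_1^2)$ for the parallel method with relaxation $\gamma\le1/m$, and $s=\kappa/(\ell m^2C_1^2)$ for the unrelaxed successive method. To recover also Tai's $m$-independent bound for the successive method, we keep his $C_2$ estimate and replace its last step. For that part we claim only a repair and a better constant. The rate in Theorem 1 of [9] and the condition defining $C_2$ cannot be taken literally as printed; §3.4 gives counterexamples and shows that the intended statements follow from ours.

Section 2 recalls the algorithms, and section 3 proves the rates. Section 4 applies them to the continuous obstacle problem, for an initial value below the solution.

## 2 The decomposition algorithms

Let $K_1,\dots,K_m\subset V$ be nonempty closed convex sets with

$$K_1+\dots+K_m\subset K.$$

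Equality is assumed in [9], but we shall not need it. Both algorithms start from $u_i^0\in K_i$, and their iterates are $u^n=\sum_i u_i^n$.

**Algorithm 1 (parallel).** Fix $\gamma\in(0,1/m]$. For each $i$, let $\hat u_i^{n+1}$ minimize

$$F(u^n-u_i^n+v_i)\quad\text{over } v_i\in K_i,$$

and put $u_i^{n+1}=u_i^n+\gamma(\hat u_i^{n+1}-u_i^n)$.

**Algorithm 2 (successive).** For $i=1,\dots,m$ in turn, let $u_i^{n+1}=\hat u_i^{n+1}$ minimize

$$F\Big(\sum_{j<i}u_j^{n+1}+v_i+\sum_{j>i}u_j^n\Big)\quad\text{over } v_i\in K_i.$$

Algorithm 2 is the case $\gamma=1$ of Tai's successive method, which is the case he analyses.

## 3 Convergence analysis

### 3.1 The conditions and two inequalities

Fix a step $n\ge0$ and write

$$d_n=F(u^n)-F(u),\qquad e_i=\hat u_i^{n+1}-u_i^n,\qquad w=u^{n+1}-u.$$

The $i$th local problem attains its minimum at the point

$$y_i=u^n+e_i\quad\text{(Algorithm 1)},\qquad y_i=u^n+e_1+\dots+e_i\quad\text{(Algorithm 2)}.$$

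We put $y_0=u^n$. The local optimality condition is

$$\langle F'(y_i),\hat u_i^{n+1}-v_i\rangle\le0\qquad\forall v_i\in K_i. \tag{4}$$

The stability condition [9, (12)] asks for $u_i\in K_i$ such that, with $w_i=u_i^{n+1}-u_i$,

$$\sum_{i=1}^m w_i=w,\qquad \hat u_i^{n+1}-w_i\in K_i,\qquad \sum_{i=1}^m\|w_i\|^2\le C_1^2\|w\|^2. \tag{5}$$

Each estimate in this section uses (5) only at the step in question, so the sets $K_i$ may vary with $n$.

Tai's second condition [9, (13)], in the form in which his proofs use it, is

$$\sum_{(i,j)\in S}\langle F'(v_{ij}+\hat v_i)-F'(v_{ij}),\bar v_j\rangle\le C_2\Big(\sum_i\|\hat v_i\|^2\Big)^{1/2}\Big(\sum_j\|\bar v_j\|^2\Big)^{1/2}. \tag{6}$$

It is to hold for $v_{ij}\in K$ and $\hat v_i,\bar v_i\in K_i-K_i$, both when $S$ consists of all pairs and when it consists of the pairs with $i>j$. Among our theorems, only Theorem 2(b) uses it.

Integrating (2) along a segment gives

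$$\frac\kappa2\|v-y\|^2\le F(v)-F(y)-\langle F'(y),v-y\rangle\le\frac\ell2\|v-y\|^2. \tag{7}$$

**Lemma 1.** *Assume (2) and (5). For either algorithm:*

*(i) For all $v\in V$, $t\ge0$ and $1\le i\le m$,*

$$F(v+e_i+tw_i)\le F(v)+\frac\ell2\|v+e_i+tw_i-y_i\|^2.$$

*(ii) If $s>0$ and $F(u^{n+1}+sw)\le F(u^n)+\frac{s\kappa}2\|w\|^2$, then $(1+s)d_{n+1}\le d_n$.*

**Proof.** (i) Taking $v_i=u_i^n$ and $v_i=\hat u_i^{n+1}-w_i$ in (4) gives

$$\langle F'(y_i),e_i\rangle\le0,\qquad\langle F'(y_i),w_i\rangle\le0. \tag{8}$$

Let $p=e_i+tw_i$. Use (7) with $y=y_i$ to bound $F(v+p)$ from above and $F(v)$ from below:

$$F(v+p)-F(v)\le\langle F'(y_i),p\rangle+\frac\ell2\|v+p-y_i\|^2.$$

The first term on the right is nonpositive by (8).

(ii) Two uses of the lower bound in (7) with $y=u^{n+1}$ give

$$F(u^{n+1}+sw)\ge F(u^{n+1})+s\langle F'(u^{n+1}),w\rangle\ge F(u^{n+1})+s\,d_{n+1}+\frac{s\kappa}2\|w\|^2.$$

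Compare this with the hypothesis and subtract $F(u)$. ∎

### 3.2 The parallel method

**Theorem 1.** *Assume (2), and (5) at step $n$. Then Algorithm 1 satisfies*

$$d_{n+1}\le\frac{d_n}{1+s},\qquad s=\frac{\gamma\kappa}{\ell C_1^2}.$$

**Proof.** Let $t=\kappa/(\ell C_1^2)$, so that $s=\gamma t$. Since $\gamma m\le1$,

$$u^{n+1}+sw=(1-\gamma m)u^n+\gamma\sum_{i=1}^m(u^n+e_i+tw_i)$$

is a convex combination. By convexity, Lemma 1(i) with $v=u^n$, and (5),

$$F(u^{n+1}+sw)\le F(u^n)+\frac{\gamma\ell t^2}2\sum_{i=1}^m\|w_i\|^2\le F(u^n)+\frac{s\kappa}2\|w\|^2.$$

Now apply Lemma 1(ii). ∎

### 3.3 The successive method

Here we reach the test point by adding the vectors $e_i+sw_i$ one at a time. As in [12], the partial sums of the decomposition appear. Let $C_0>0$ satisfy

$$\sum_{i=1}^m\|w_1+\dots+w_i\|^2\le C_0^2\|w\|^2. \tag{9}$$

By (5) and the Cauchy–Schwarz inequality, $C_0=mC_1$ is always admissible.

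**Theorem 2.** *Assume (2), and (5) at step $n$. Then Algorithm 2 satisfies $d_{n+1}\le d_n/(1+s)$*

*(a) with $s=\kappa/(\ell C_0^2)$, for any $C_0$ as in (9);*

*(b) with $s=\kappa^2/(C_1C_2)^2$, if (6) also holds.*

**Proof.** (a) Put $z_i=y_i+s(w_1+\dots+w_i)$. Then $z_0=u^n$, $z_m=u^{n+1}+sw$ and $z_i=z_{i-1}+e_i+sw_i$. Apply Lemma 1(i) with $v=z_{i-1}$ and $t=s$, and sum over $i$:

$$F(u^{n+1}+sw)\le F(u^n)+\frac{\ell s^2}2\sum_{i=1}^m\|w_1+\dots+w_i\|^2\le F(u^n)+\frac{s\kappa}2\|w\|^2.$$

Lemma 1(ii) gives the claim.

(b) This part follows [9, (30)–(31)]. Let $E^2=\sum_i\|e_i\|^2$. By (7) and (8), $\frac\kappa2\|e_i\|^2\le F(y_{i-1})-F(y_i)$, so $\frac\kappa2E^2\le d_n-d_{n+1}$. Since $y_m=u^{n+1}$ and all $y_i$ lie in $K$, we obtain from (7), (8), (6) and (5)

$$
\begin{aligned}
d_{n+1}+\frac\kappa2\|w\|^2&\le\langle F'(y_m),w\rangle\le\sum_j\langle F'(y_m)-F'(y_j),w_j\rangle\\
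&=\sum_{i>j}\langle F'(y_{i-1}+e_i)-F'(y_{i-1}),w_j\rangle\\
&\le C_1C_2E\|w\|\le\frac\kappa2\|w\|^2+\frac{\kappa}{2s}E^2.
\end{aligned}
$$

Hence $s\,d_{n+1}\le d_n-d_{n+1}$. ∎

### 3.4 Comparison with Tai's statements

The recursion in both proofs of [9] is $d_{n+1}\le C^*(d_n-d_{n+1})$, that is,

$$d_{n+1}\le\frac{C^*}{1+C^*}\,d_n, \tag{10}$$

where

$$C^*=\frac{\ell}{\gamma\kappa}\Big(\frac{C_1C_2(1+\gamma)}{\kappa}\Big)^2\ \text{ for Algorithm 1},\qquad C^*=\frac\ell\kappa\Big(\frac{C_1C_2}\kappa\Big)^2\ \text{ for Algorithm 2}.$$

**Corollary.** *Under (2), (5) and (6), both algorithms satisfy (10).*

**Proof.** We need $s\ge1/C^*$. For Algorithm 2 this follows from Theorem 2(b) and $\kappa\le\ell$. For Algorithm 1 it follows from Theorem 1 once $C_2\ge\kappa$. To check this, take $\hat v_k=\bar v_k\neq0$ for one index $k$ in the full sum (6), set the other increments to zero, and use (2). If no such $k$ exists, every $K_i$ is a single point and $d_n=0$. ∎

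The same computation shows that Theorem 2(a) alone gives (10) whenever $C_2\ge m\kappa$. This includes the general bound $C_2=m\ell$, which is the kind used for the obstacle problem in [9].

Three points in [9] need correction.

1. *The rate.* Its Theorem 1 prints the factor $1/(1+C^*)$ instead of (10). With the stated $C^*$, this is false. Take $m=1$, $K=V=\mathbb R$, $F(v)=v^2/2$ and $\gamma=1/2$. Then $\kappa=\ell=C_1=C_2=1$ and $d_{n+1}=d_n/4$, but $1/(1+C^*)=2/11$. Our Theorem 1 shows that the printed form is true with $s$ in place of $C^*$.

2. *The second condition.* It is printed for $\hat v_i,\bar v_i\in K_i$ but applied to differences, and the literal reading makes (10) false. Take $V=\mathbb R$, $F(v)=v^2/2$, $K_{1,2}=\pm M+[-1,1]$, $\gamma=1/4$ and $u^0_{1,2}=\pm M+1/4$. Algorithm 1 gives $d_{n+1}=d_n/4$, and (5) holds with $u_{1,2}=\pm M$ and $C_1=1$. Yet the printed condition holds with $C_2=2/(M-1)^2$, which tends to zero as $M\to\infty$. The condition is also printed for the full sum but applied to the triangular one in [9, (31)]. That passage can cost a factor growing with $m$; see [6]. Theorems 1 and 2(a) are independent of how the condition is read.

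3. *The conversion to energy.* Estimate [9, (22)] uses $F(v)-F(u)\le\frac\ell2\|v-u\|^2$. This omits $\langle F'(u),v-u\rangle$, which may be positive when the constraint is active. None of our proofs uses this inequality.

## 4 Overlapping subdomains for the obstacle problem

### 4.1 The decomposition

Consider (3) with $V=H_0^1(\Omega)$ and $\|v\|=\|\nabla v\|_{L^2}$, so that $\kappa=\ell=1$. Let $C_P$ be the Poincaré constant, so that $\|v\|_{L^2}\le C_P\|v\|$.

Divide $\Omega$ into subdomains and give them $m$ colors. Let $G_i$ be the union of the closed subdomains of color $i$, so that the $G_i$ cover $\Omega$. For an overlap $\delta>0$, put

$$\Omega_i^c=\{x\in\Omega:\operatorname{dist}(x,G_i)<\delta\}.$$

As in [9], write $\psi=\sum_i\psi_i$ with $\psi_i\in H^1(\Omega)$ vanishing outside $\Omega_i^c$. Define

$$K_i=\{v\in H_0^1(\Omega_i^c):v\ge\psi_i\ \text{a.e.}\},$$

where functions are extended by zero. We assume these sets are nonempty. Their sum lies in $K$.

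We use two standard facts about a bounded open set $D$; see [3, Chapter 1]. A function $\phi\in H^1(D)$ with $0\le\phi\le g$ for some $g\in H_0^1(D)$ belongs to $H_0^1(D)$. So does a Lipschitz function on $\mathbb R^d$ that vanishes outside $D$.

### 4.2 An order lemma

The following is Lemma 2 of [9]. We apply the usual truncation argument directly, without a comparison principle for two obstacle problems.

**Lemma 2.** *For both algorithms, if $u^0\le u$, then $u^n\le u$ for all $n$.*

**Proof.** Suppose the starting point $y_i-e_i$ of a local problem lies below $u$. Then $\phi=(y_i-u)^+$ satisfies $0\le\phi\le e_i^+$. Hence $\phi\in H_0^1(\Omega_i^c)$ and

$$\hat u_i^{n+1}-\phi\ge\min(\hat u_i^{n+1},u_i^n)\ge\psi_i.$$

Thus $\hat u_i^{n+1}-\phi\in K_i$, and also $u+\phi\in K$. By (4) and the optimality of $u$,

$$\|\phi\|^2=\langle F'(y_i)-F'(u),\phi\rangle\le0,$$

so $y_i\le u$. Induction finishes the proof: $u^{n+1}$ is a convex combination of $u^n$ and the $y_i$ in Algorithm 1, and equals $y_m$ in Algorithm 2. ∎

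### 4.3 The rate

**Theorem 3.** *In the setting of §4.1, assume $u^0\le u$ and put $B=m(1+2C_P/\delta)^2$. Then for all $n\ge0$,*

$$d_{n+1}\le\frac{d_n}{1+\gamma/B}\quad\text{for Algorithm 1},\qquad d_{n+1}\le\frac{d_n}{1+1/B}\quad\text{for Algorithm 2}.$$

**Proof.** Define

$$\Theta_0=0,\qquad\Theta_i(x)=\max_{j\le i}\big(1-\operatorname{dist}(x,G_j)/\delta\big)^+,\qquad\theta_i=\Theta_i-\Theta_{i-1}.$$

Both $\Theta_i$ and $\theta_i$ take values in $[0,1]$ and are $(2/\delta)$-Lipschitz. Moreover $\sum_i\theta_i=\Theta_m=1$ on $\Omega$, and $\theta_i=0$ on $\Omega\setminus\Omega_i^c$.

As in [9], take $w_i=\theta_iw$. Approximating $w$ by functions in $C_c^\infty(\Omega)$ shows that $w_i\in H_0^1(\Omega_i^c)$. Lemma 2 gives $w_i\le0$, so both $u_i=u_i^{n+1}-w_i$ and $\hat u_i^{n+1}-w_i$ lie in $K_i$.

By the product rule, $\|\theta_iw\|$ and $\|\Theta_iw\|$ are at most $(1+2C_P/\delta)\|w\|$. Since $w_1+\dots+w_i=\Theta_iw$, conditions (5) and (9) hold with $C_1^2=C_0^2=B$. Apply Theorems 1 and 2(a). ∎

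These are the final estimates of [9, §4.3], with explicit constants. They depend on the subdomains only through the overlap and the number of colors. If $\psi_i\in H_0^1(\Omega_i^c)$ for all $i$, the choice $u_i^0=\psi_i$ ensures $u^0\le u$.

## 5 Conclusion

Under (2) and (5), linear convergence of both algorithms follows from evaluating $F$ at $u^{n+1}+s(u^{n+1}-u)$. The parallel method reaches this point by averaging, and the successive method by summation. The constant $C_2$ enters only in the successive bound that has no explicit dependence on $m$, and the obstacle problem does not need it. We have not treated over-relaxation, or the verification of (5) for finite element and multilevel decompositions.
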